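\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsthm,amssymb,amsmath,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wel}{\mathtt{wel}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\reg}{\mathtt{reg}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{A Few Neighbourhoods at a Time:\\ The Cost of Choosing the Equilibrium in a Large City}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does it cost a city to rule out every bad equilibrium, beyond the cost of supporting a good one? We study this question in the non-atomic urban neighbourhood game of Gairing, Vetta and Zhao. Our planner may raise or lower utilities as a continuous function of the current populations, and its spending is capped in every state. Utilities are arbitrary continuous functions of local population, and there are $k$ types of resident, who differ by fixed tastes for locations. Let $\Delta$ be the largest product of capacity and utility range of a single neighbourhood. We prove that if an arrangement can be made an equilibrium at cost $C$, then any budget above $C+(k+1)\Delta$ gives \emph{every} equilibrium the populations and welfare of that arrangement. The overhead is independent of the number of neighbourhoods and is not spent at equilibrium. For one type with positive spillovers on a graph of pathwidth $p$, the overhead is $2(p+1)\Delta$. Both bounds are tight up to constant factors. The overhead can become linear in the size of the city if two types react differently to density, or if spillovers are negative.
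\end{abstract}

\section{Introduction}\label{sec:intro}

What is the best outcome that a given city can guarantee with a given budget? A planner does not decide where people live. It can only make neighbourhoods more or less attractive and let the residents respond. It therefore has two problems. It must \emph{support} a good arrangement, so that nobody wants to leave it. It must also \emph{select} that arrangement, by removing all the other equilibria in which the city could settle. Supporting a given arrangement is a linear programme. Selection looks much harder, because when people dislike both empty and crowded places there can be exponentially many equilibria.

Gairing, Vetta and Zhao~\cite{GVZ} gave a worst-case answer in Schelling's bounded neighbourhood model~\cite{Sch}. For identical residents with non-negative concave utilities, a fixed investment costing at most $0.81\epsilon^2\cdot\opt$ gives every equilibrium a welfare of at least $\epsilon\cdot\opt$, where $\opt$ is the optimal welfare. This guarantee is informative for cities that are far from optimal, and its cost grows in proportion to the city. It does not tell a particular city what its budget can buy. They also asked what happens in more realistic models.

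We answer the planner's question for each individual city, up to an additive error, when the investment can be redirected as people move. We need no concavity, and we allow either heterogeneous tastes or positive spillovers between neighbourhoods. For a bounded number of taste types, the conclusion is this: \emph{selecting an arrangement costs only a few neighbourhoods' worth more than supporting it, however large the city is.} The reason is that the planner does not have to correct every neighbourhood at once. It is enough that, whenever the populations are wrong, someone wants to move. The work lies in arranging this continuously, with a bounded amount of money.

Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:case} applies the results to segregation. In Section~\ref{sec:upper} we construct the policy, show how to lead the residents to the target, and compute a nearly optimal target in the one-type model. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} concludes.

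\section{A Model of Adaptive Urban Planning}\label{sec:model}

There are $n$ neighbourhoods with capacities $u_i>0$, and a continuum of residents of $k$ types. Type $t$ has mass $N_t>0$ and a set of acceptable neighbourhoods. A \emph{state} $x$ places a mass $x_{ti}\ge0$ of type $t$ in each acceptable neighbourhood $i$. It satisfies $\sum_i x_{ti}=N_t$, and the \emph{population} $x_i=\sum_t x_{ti}$ is at most $u_i$. We assume that the polytope $\F$ of states is non-empty.

A resident of type $t$ in neighbourhood $i$ has utility $a_{ti}+f_i(x)$. The constant $a_{ti}$ records a taste for the location, such as its distance from work. The function $f_i$ is a continuous function of the population vector, defined on $\prod_j[0,u_j]$. When $k=1$, we take $a=0$ and every neighbourhood is acceptable. We consider two models.
\begin{itemize}
\item In the \emph{bounded neighbourhood model}, $k$ is arbitrary and $f_i$ depends only on $x_i$. The model of~\cite{GVZ} is the case where $k=1$ and each $f_i$ is non-negative and concave.
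\item In the \emph{spillover model}, $k=1$ and the neighbourhoods are the vertices of a graph. The function $f_i$ depends arbitrarily on $x_i$, is non-decreasing in $x_j$ for each $j$ adjacent to $i$, and depends on nothing else.
\end{itemize}
Our unit of cost, one neighbourhood's worth, is
\[
\Delta=\max_i\; u_i\cdot(\max f_i-\min f_i).
\]
For a vertex set $U$, let $\beta(U)$ count the vertices of $U$ that have a neighbour outside $U$. Let $p$ be the least number such that, in some ordering of the vertices, every prefix $U$ has $\beta(U)\le p$. This number is the \emph{pathwidth} of the graph~\cite{Kin}. Planar graphs have $p=O(\sqrt n)$; see~\cite{Bod}.

\subsection{Equilibria and Social Welfare}

Given $g\in\mathbb R^n$, a state $x$ is \emph{stable for $g$} if it maximises $\sum_{t,i}(a_{ti}+g_i)z_{ti}$ over $z\in\F$. By linear programming duality, this holds exactly when there are \emph{net utilities} $q_i$ such that
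\begin{equation}\label{eq:rent}
\begin{gathered}
q_i\le g_i,\text{ with equality unless $i$ is full, and}\\
\text{type $t$ lives only in acceptable neighbourhoods that maximise }a_{ti}+q_i .
\end{gathered}
\end{equation}
The difference $g_i-q_i$ is the rent that rations a full neighbourhood. An \emph{equilibrium} is a state $x$ that is stable for $f(x)$. For $k=1$ this is the Nash equilibrium of~\cite{GVZ}: nobody prefers a neighbourhood that has room.

The \emph{social welfare} is $\wel(x)=\sum_{t,i}x_{ti}(a_{ti}+f_i(x))$. We always evaluate it with the original utilities, so money handed out by the planner never counts as welfare.

\subsection{Policies and Their Cost}

A \emph{policy} is a continuous map $s$ from population vectors to $\mathbb R^n$. It shifts the utility of every resident of neighbourhood $i$ by $s_i(x)$, which may have either sign. A state $x$ is an \emph{equilibrium under $s$} if it is stable for $f(x)+s(x)$. Continuity ensures that an equilibrium exists. It also prevents the planner from removing an equilibrium merely by placing a jump there.

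Write $[z]_+=\max\{z,0\}$. Shifting neighbourhood $i$ by $\sigma$, when its population is $y$, costs either
\[
c_i(y,\sigma)=u_i|\sigma|\quad\text{(area cost)}
\qquad\text{or}\qquad
c_i(y,\sigma)=y[\sigma]_++(u_i-y)[-\sigma]_+\quad\text{(cash cost)}.
\]
The area cost is the measure of~\cite{GVZ}, applied to the shift currently in force. The cash cost pays a subsidy to each resident, or imposes a rent by leasing every vacant dwelling at that price. \emph{All our results hold for either choice.} Both costs are convex, positively homogeneous and $u_i$-Lipschitz in $\sigma$.

A policy \emph{spends} $\sum_i c_i(x_i,s_i(x))$ in state $x$. Its \emph{budget} is its largest spending over all states, so promises made away from equilibrium are charged in full.

The \emph{support cost} $C(x)$ is the least value of $\sum_i c_i(x_i,\sigma_i)$ over all $\sigma\in\mathbb R^n$ such that $x$ is stable for $f(x)+\sigma$. It is the value of a linear programme, and is infinite if there is no such $\sigma$. Clearly, $x$ is not an equilibrium under any policy with budget below $C(x)$.

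A policy \emph{enforces} $x^*$ if $x^*$ is an equilibrium under it and every equilibrium has the same populations as $x^*$. All these equilibria maximise the same linear function, so they all have welfare $\wel(x^*)$. When $k=1$, enforcing $x^*$ means making it the unique equilibrium.

\subsection{Our Results}\label{sec:results}

Our main theorem says that enforcing a state costs little more than supporting it.

\begin{theorem}\label{thm:main}
In the bounded neighbourhood model, let $x^*$ be any state with $C(x^*)<\infty$, and let
\[
B>C(x^*)+(k+1)\Delta .
\]
Then an explicit policy with budget at most $B$ enforces $x^*$. It spends exactly $C(x^*)$ at equilibrium.
\end{theorem}

\begin{theorem}\label{thm:spill}
In the spillover model, the same conclusion holds whenever $B>C(x^*)+2(p+1)\Delta$.
\end{theorem}

We call the overhead the \emph{reserve}, and denote it by $\rho$. Thus $\rho=(k+1)\Delta$ in the first model and $\rho=2(p+1)\Delta$ in the second. The two theorems immediately give the following.

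\begin{corollary}\label{cor:main}
In either model, suppose that some policy with budget $B$ has one equilibrium of welfare $W$. Then, for every $B'>B+\rho$, some policy with budget at most $B'$ has welfare $W$ at every equilibrium. In particular, any budget above $\rho$ enforces the best equilibrium of the original game, and nothing is spent at equilibrium.
\end{corollary}

For example, take an even number $n$ of unit neighbourhoods with $f_i(y)=\min\{2y,2-2y\}$, and one type of mass $n/2$. Filling half of the neighbourhoods is an equilibrium of welfare $0$. Half-filling all of them is an equilibrium of welfare $\opt=n/2$. The theorem of~\cite{GVZ} offers an $\epsilon$ fraction of the optimum for $0.405\,\epsilon^2n$. Theorem~\ref{thm:main} secures the whole optimum with any budget above $2$.

A unique equilibrium need not be one that the residents will find, so we also consider dynamics. The \emph{regret} of a state under a policy is
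\[
\reg_s(x)=\max_{z\in\F}\sum_{t,i}\bigl(a_{ti}+f_i(x)+s_i(x)\bigr)(z_{ti}-x_{ti}),
\]
and we write $\reg(x)$ when $s=0$. An absolutely continuous trajectory in $\F$, defined for all future time, is \emph{improving} if
\begin{equation}\label{eq:improve}
\sum_{t,i}\bigl(a_{ti}+f_i(x)+s_i(x)\bigr)\dot x_{ti}\ \ge\ \omega(\reg_s(x))
\end{equation}
at almost all times. Here $s$ is the policy in force, and $\omega\ge0$ is any non-decreasing function that is positive on $(0,\infty)$. In words, movers gain on average, and they keep moving while there is something to gain. This is a quantitative form of positive correlation~\cite{San10}. The best-response dynamic satisfies it with $\omega(z)=z$.

\begin{theorem}\label{thm:dyn}
In either model, let $x^0$ be any equilibrium of the original game, and let $B>C(x^*)+\rho$. There are finitely many policies, each with budget at most $B$, and a state-based rule for passing from each to the next, with the following property. Along every improving trajectory from $x^0$, the populations converge to those of $x^*$, the welfare converges to $\wel(x^*)$, and the spending converges to $C(x^*)$.
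\end{theorem}

With one type and no spillovers, a nearly optimal policy can also be computed efficiently.

\begin{theorem}\label{thm:alg}
Consider the bounded neighbourhood model with $k=1$, capacities at most $u$, and piecewise linear utilities in $[0,h]$, all given by rational data. Given $B\ge0$, we can compute in polynomial time a policy with budget at most $B+8uh$ and a unique equilibrium. Its welfare is at least $\wel(x)-4uh$ for every equilibrium $x$ of every policy with budget at most $B$.
\end{theorem}

The reserve cannot be made much smaller. For one type without spillovers, its constant is exact.

\begin{theorem}\label{thm:lower}
Fix $\tau\in(0,1)$. There are instances with $\Delta>0$ and an equilibrium $x^*$, so that $C(x^*)=0$, in which enforcing $x^*$ needs a budget of at least
\begin{enumerate}
\item[(a)] $2\tau\Delta$, in the bounded neighbourhood model with $k=1$;
\item[(b)] $k\Delta/100$, in the bounded neighbourhood model with linear $f_i$, for infinitely many $k$;
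\item[(c)] $\tau p\Delta$, in the spillover model on any given graph of pathwidth $p$, with one isolated vertex added.
\end{enumerate}
\end{theorem}

Finally, neither of our two structural assumptions can be dropped.

\begin{theorem}\label{thm:fail}
In each of the following settings there are instances with $n\to\infty$ and $\Delta=O(1)$ in which enforcing a certain equilibrium needs a budget of $\Omega(n)$.
\begin{enumerate}
\item[(a)] There are two types and no spillovers, but each type has its own linear functions $f_{ti}(x_i)$. (Here $\Delta$ is maximised over both types.)
\item[(b)] There is one type and the graph is a matching, but $f_i$ may decrease in an adjacent population.
\end{enumerate}
\end{theorem}

\section{Background and Related Literature}\label{sec:background}

The bounded neighbourhood model is due to Schelling~\cite{Sch}. Its one-population version was analysed by Grauwin et al.~\cite{GBLJ}. Zhang~\cite{Zha} and Grauwin, Goffette-Nagot and Jensen~\cite{GGJ} showed that segregation persists even among residents who prefer integration. The investment question that we study comes from Gairing, Vetta and Zhao~\cite{GVZ}. Their planner reshapes each utility function once. Ours can only shift the functions, but can revise the shifts. Our error is additive, so our results are strongest in large cities. We do not improve their constant for fixed investments.

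Subsidies that make one chosen outcome stable have been studied in network design~\cite{ACFK} and in coordination games~\cite{AS}. They correspond to our support cost, and they do not remove other equilibria.

Selection by state-dependent payments is also well established. Monderer and Tennenholtz~\cite{MT} implement any Nash equilibrium with promises that are not paid at that equilibrium. Zhang et al.~\cite{ZFA} steer no-regret learners with a bounded payment to each player in each round. Sandholm~\cite{San02} uses variable prices to make efficient states globally stable. In these schemes, the total payment away from the target can grow with the population, and that total is what we bound. Other approaches rank the agents and compensate each for the absence of later ones~\cite{Seg}, persuade a constant fraction of the players~\cite{BBM}, or minimise the total reward paid during a transition~\cite{HWWZ}. Govindan, Laraki and Pahl~\cite{GLP} characterise the equilibria that become unique when strategies are added to a game.

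Several ideas in our proofs come from elsewhere. Concentrating a limited budget on a moving front is the idea behind the epidemic curing policy of Drakopoulos, Ozdaglar and Tsitsiklis~\cite{DOT}, whose budget is governed by cutwidth. Related widths govern the spread of conventions~\cite{MS}. Our setting adds a difficulty: residents are conserved, so filling one neighbourhood drains others anywhere in the city. An error of a few units in a sum of many non-convex terms is familiar from the Shapley--Folkman theorem, and the rounding in Theorem~\ref{thm:alg} is of this standard kind~\cite{AE}. The uncrossing argument in Theorem~\ref{thm:lower}(c) is that of Bienstock and Seymour~\cite{BS}.

\section{Case Study: Undoing Segregation}\label{sec:case}

Consider an even number $n$ of fully occupied unit neighbourhoods, shared equally by red and blue residents. Let $x_i$ be the red share of neighbourhood $i$. Following~\cite{Zha,GGJ}, a resident whose own group has share $y$ receives
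\[
\phi(y)=\min\{2y,\ \tfrac32-y\}.
\]
Everyone likes an even mix best, but would rather be in the majority than in the minority. A red and a blue resident exchange homes whenever this raises the sum of their utilities.

This is our one-type model, with the blue residents in the role of vacancies and
\[
f_i(x_i)=\phi(x_i)-\phi(1-x_i)=x_i-\tfrac12 .
\]
Here a positive shift is a payment to red residents and a negative shift is a payment to blue residents. The cash cost is exactly the total paid.

Complete integration is an equilibrium and gives everyone utility $1$. Complete segregation is also an equilibrium and gives everyone utility $\frac12$. Fixed investments can prevent segregation only at a cost proportional to the size of the city. We prove the following in the appendix.

\begin{proposition}\label{prop:static}
Let $n\ge4$, and replace each $f_i$ by a continuous function $g_i(x_i)$. If at least half of the neighbourhoods have $x_i\in[\frac14,\frac34]$ in every resulting equilibrium, then $\sum_i\int_0^1|g_i-f_i|\ge n/64$.
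\end{proposition}

In contrast, $\Delta=1$. By Theorem~\ref{thm:main}, any budget above $2$ makes complete integration the only equilibrium, for every $n$.

Now suppose that residents judge a weighted average of the red shares in their own and adjacent neighbourhoods, in the spirit of Schelling's spatial model. Then $f_i$ is this average minus $\frac12$, so Theorem~\ref{thm:spill} applies. On any planar map, a budget of $O(\sqrt n)$ makes complete integration the only equilibrium.

\section{A Small Reserve Selects the Equilibrium}\label{sec:upper}

In this section we prove Theorems~\ref{thm:main}--\ref{thm:alg}. We first decide how to correct one neighbourhood, then where to apply the corrections, and then when to change policy.

Fix a target $x^*$ and a cheapest supporting shift $s^*$. Put $g^*=f(x^*)+s^*$ and $c_i^*=c_i(x_i^*,s_i^*)$. A positive shift on an empty neighbourhood, or a negative shift on a full one, can be replaced by zero without harming stability. So we may assume that $c_i^*>0$ whenever $s_i^*\ne0$. In a state $x$, call neighbourhood $i$ \emph{short} if $x_i<x_i^*$ and \emph{crowded} if $x_i>x_i^*$.

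\subsection{How: Correcting One Neighbourhood}\label{sec:how}

Every neighbourhood receives a \emph{base shift}, which is $s_i^*$ tapered so that it never costs more than it does at the target:
\[
b_i(y)=s_i^*\cdot\frac{c_i^*}{\max\{c_i^*,\,c_i(y,s_i^*)\}},
\]
with $b_i=0$ if $s_i^*=0$. This function is continuous. For the area cost it is constant. For the cash cost, a positive shift tapers only above $x_i^*$ and a negative shift tapers only below $x_i^*$. In both cases,
\begin{equation}\label{eq:base}
c_i(y,b_i(y))\le c_i^*,\qquad b_i(y)\ge s_i^*\ \text{ if }y\le x_i^*,\qquad b_i(y)\le s_i^*\ \text{ if }y\ge x_i^* .
\end{equation}

Fix a small $\delta>0$ and put $D=\Delta+\delta\max_i u_i^2$. Let $x\wedge x^*$ and $x\vee x^*$ denote the coordinatewise minimum and maximum of the two population vectors. Each neighbourhood makes an \emph{upward request} and a \emph{downward request}:
\begin{align*}
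r_i^\up(x)&=\bigl[f_i(x^*)-\max\{f_i(x),f_i(x\wedge x^*)\}\bigr]_++\delta\,[x_i^*-x_i]_+,\\
r_i^\dn(x)&=\bigl[\min\{f_i(x),f_i(x\vee x^*)\}-f_i(x^*)\bigr]_++\delta\,[x_i-x_i^*]_+ .
\end{align*}
The requests are continuous, and both $u_ir_i^\up$ and $u_ir_i^\dn$ are at most $D$. Our policies have the form
\begin{equation}\label{eq:policy}
s_i(x)=b_i(x_i)+\gamma_i^\up(x)-\gamma_i^\dn(x),
\end{equation}
with continuous \emph{grants} satisfying $0\le\gamma_i^\up\le r_i^\up$ and $0\le\gamma_i^\dn\le r_i^\dn$. Write $g=f(x)+s(x)$.

\begin{lemma}\label{lem:request}
In either model, the following hold in every state.
\begin{enumerate}
\item[(i)] If neither $i$ nor any neighbourhood adjacent to $i$ is short, then $r_i^\up=0$. If none of them is crowded, then $r_i^\dn=0$.
\item[(ii)] If $i$ is short and $\gamma_i^\up=r_i^\up$, then $g_i>g_i^*$. If $i$ is crowded and $\gamma_i^\dn=r_i^\dn$, then $g_i<g_i^*$.
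\end{enumerate}
In the bounded neighbourhood model, no two neighbourhoods count as adjacent.
\end{lemma}

\begin{proof}
We prove the first half of each part; the second halves are symmetric. In (i), we have $f_i(x\wedge x^*)=f_i(x^*)$ and $x_i\ge x_i^*$, so both terms of $r_i^\up$ vanish.

For (ii), put $e=f_i(x^*)-f_i(x)$. As $i$ is short, the vectors $x$ and $x\wedge x^*$ agree in coordinate $i$. Monotonicity in the other coordinates gives $f_i(x)\ge f_i(x\wedge x^*)$. Hence $r_i^\up=[e]_++\delta(x_i^*-x_i)$. Moreover $r_i^\dn\le[-e]_+$. By~\eqref{eq:base},
\[
g_i\ \ge\ f_i(x)+s_i^*+[e]_+-[-e]_++\delta(x_i^*-x_i)\ =\ g_i^*+\delta(x_i^*-x_i)\ >\ g_i^*. \qedhere
\]
\end{proof}

\subsection{Where: Serving Requests in Order}\label{sec:where}

Meeting every request could cost about $n\Delta$. Instead we use a few \emph{funds}. A fund has a size $P$ and a list $S$ of neighbourhoods, and it serves either upward or downward requests. It serves them in order of index until its money runs out. That is, it offers each $i\in S$ the amount
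\[
\min\Bigl\{r_i,\ \frac1{u_i}\Bigl[P-\sum_{l\in S,\ l<i}u_lr_l\Bigr]_+\Bigr\},
\]
and offers nothing outside $S$. The offers are continuous in the state, and their sum, weighted by capacity, is at most $P$. Let $\gamma_i^\up$ be the largest offer to $i$ from an upward fund, and define $\gamma_i^\dn$ likewise.

By~\eqref{eq:base} and the Lipschitz property of $c_i$, the budget of the policy~\eqref{eq:policy} is at most $C(x^*)$ plus the total size of the funds. At the target populations all requests vanish and $s=s^*$. So $x^*$ is an equilibrium, and the spending there is $C(x^*)$. It remains to choose funds that exclude all other populations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_t=\{i:x_{ti}^*>0\}$ be the set of target homes of type $t$. For each type $t$, create an upward fund of size $D$ with list $S_t$. Also create one downward fund of size $D$ whose list contains every neighbourhood. The budget is at most $C(x^*)+(k+1)D$, which is below $B$ for small $\delta$.

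By Lemma~\ref{lem:request}(i), only short neighbourhoods make upward requests and only crowded ones make downward requests. So each fund meets its first non-zero request in full. By Lemma~\ref{lem:request}(ii),
\begin{equation}\label{eq:first}
\begin{gathered}
\text{the first short neighbourhood $i$ in each $S_t$ has }g_i>g_i^*,\\
\text{and the first crowded neighbourhood $j$ has }g_j<g_j^*.
\end{gathered}
\end{equation}

Suppose that $x$ is an equilibrium whose populations differ from those of $x^*$. The total populations agree, so there is a first crowded neighbourhood $j$. Take net utilities $q$ for $(x,g)$ and $q^*$ for $(x^*,g^*)$, as in~\eqref{eq:rent}. Let
\[
L=\{i:q_i<q_i^*\},
\]
and let $T$ be the set of types that have residents in $L$ in the state $x$. We make three observations.

First, $j\in L$. Indeed, $j$ is not full in $x^*$, so $q_j\le g_j<g_j^*=q_j^*$.

Second, $S_t\subseteq L$ for each $t\in T$. To see this, take $l\in L$ with $x_{tl}>0$, and take any $i\in S_t$. Then
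\[
a_{ti}+q_i\ \le\ a_{tl}+q_l\ <\ a_{tl}+q_l^*\ \le\ a_{ti}+q_i^*.
\]
The outer inequalities hold because type $t$ chooses $l$ in $x$ and chooses $i$ in $x^*$.

Third, for $t\in T$, no member of $S_t$ is short. Otherwise, let $i$ be the first short member. It is not full in $x$, so~\eqref{eq:first} gives $q_i=g_i>g_i^*\ge q_i^*$. This contradicts $i\in L$.

Now let $M=\{j\}\cup\bigcup_{t\in T}S_t$. This set contains a crowded neighbourhood and no short one. In $x^*$ it houses every resident of every type in $T$. In $x$ it houses only types in $T$, because $M\subseteq L$. Therefore
\[
\sum_{i\in M}x_i\ >\ \sum_{i\in M}x_i^*\ \ge\ \sum_{t\in T}N_t\ \ge\ \sum_{i\in M}x_i ,
\]
a contradiction.
\end{proof}

With spillovers, a neighbourhood at its target population may still make a request, because an adjacent one is short. Pathwidth bounds how many such requests come first.

\begin{proof}[Proof of Theorem~\ref{thm:spill}]
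Number the neighbourhoods so that every prefix $U$ has $\beta(U)\le p$. Create one upward and one downward fund, each of size $(p+1)D$ and each listing every neighbourhood. For small $\delta$, the budget is below $B$.

Take any state $x\ne x^*$. Let $l$ be the first short neighbourhood and $j$ the first crowded one. If $i<l$ and $r_i^\up>0$, then Lemma~\ref{lem:request}(i) shows that $i$ is adjacent to a short neighbourhood. That neighbourhood lies outside the prefix $\{1,\dots,l-1\}$. So there are at most $p$ such $i$, and the request of $l$ is met in full. In the same way, the downward request of $j$ is met in full. Hence
\[
g_l>g_l^*\ge g_j^*>g_j .
\]
The middle inequality holds because $x^*$ is stable for $g^*$, with $x_l^*>0$ and $x_j^*<u_j$. In the state $x$, neighbourhood $j$ is inhabited and $l$ has room. Thus $x$ is not an equilibrium.
\end{proof}

\subsection{When: Leading the City to the Target}\label{sec:when}

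We use Browder's theorem~\cite{Bro}: if $K\subseteq\mathbb R^m$ is non-empty, compact and convex, and $H:[0,1]\times K\to K$ is continuous, then the set $\{(\theta,x):H(\theta,x)=x\}$ has a connected subset that meets both $\theta=0$ and $\theta=1$. The next lemma holds for arbitrary continuous utilities, including those of Theorem~\ref{thm:fail}.

\begin{lemma}\label{lem:connect}
Let $s^0$ and $s^1$ be policies with budget at most $B$. There is a connected set $Y\subseteq\F$ that contains an equilibrium under $s^0$ and an equilibrium under $s^1$. Every $y\in Y$ is an equilibrium under some convex combination of the two policies, and satisfies $\reg(y)\le B$.
\end{lemma}

\begin{proof}
By convexity of the cost, $s^\theta=(1-\theta)s^0+\theta s^1$ has budget at most $B$. Let $G^\theta(x)$ be the vector of all utilities under $s^\theta$, indexed by the pairs $(t,i)$. Let $H(\theta,x)$ be the Euclidean projection of $x+G^\theta(x)$ onto $\F$. The fixed points of $H(\theta,\cdot)$ are exactly the equilibria under $s^\theta$. Apply Browder's theorem, and let $Y$ consist of the states in the resulting connected set.

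Suppose $y$ is an equilibrium at which the shift is $\sigma$. By stability, moving to any $z\in\F$ raises the total original utility, frozen at $y$, by at most
\[
\sum_i\sigma_i(y_i-z_i)\ \le\ \sum_i\bigl(y_i[\sigma_i]_++(u_i-y_i)[-\sigma_i]_+\bigr)\ \le\ \sum_ic_i(y_i,\sigma_i).
\]
So $\reg(y)\le B$ on $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Choose $B'$ with $C(x^*)+\rho<B'<B$. Since $C(x^0)=0$, Theorem~\ref{thm:main} or~\ref{thm:spill} gives policies $s^0$ and $s^1$, with budget at most $B'$, that enforce $x^0$ and $x^*$. Take the set $Y$ from Lemma~\ref{lem:connect}. The equilibria of an enforcing policy form a convex set. So we may add all the equilibria under $s^0$ and $s^1$ to $Y$ and keep it connected.

Now $Y$ contains $x^0$ and $x^*$. Each $y\in Y$ is stable for some $g^y=f(y)+\sigma^y$, where $\sigma^y$ costs at most $B'$ at $y$. The vectors $\sigma^y$ are uniformly bounded, and we take $\sigma^{x^*}=s^*$.

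For $y\in Y$, define a policy by
\[
s_i^y(x)=g_i^y+(y_i-x_i)-f_i(x),
\]
scaled down to cost exactly $B$ wherever it would cost more. Let $d(x,y)$ be the Euclidean distance between the population vectors. By uniform continuity there is an $r>0$, independent of $y$, such that no scaling occurs when $d(x,y)\le r$. In that region, the utilities under $s^y$ are the gradient of the concave function
\[
\Psi_y(x)=\sum_{t,i}(a_{ti}+g_i^y)(x_{ti}-y_{ti})-\tfrac12d(x,y)^2 .
\]
Stability of $y$ gives $\Psi_y(x)\le-\frac12d(x,y)^2$. In the same region, concavity and $\Psi_y(y)=0$ give $\reg_{s^y}(x)\ge-\Psi_y(x)$.

Suppose that $s^y$ is put in force when $\Psi_y(x)\ge-r^2/4$. While $d(x,y)\le r$, inequality~\eqref{eq:improve} shows that $\Psi_y$ grows at rate at least $\omega(-\Psi_y)$. Hence $d(x,y)$ never exceeds $r/\sqrt2$, and $\Psi_y(x)\to0$. It follows that the populations tend to those of $y$, and that $\sum a_{ti}x_{ti}\to\sum a_{ti}y_{ti}$. Consequently $\wel(x)\to\wel(y)$, and $\Psi_{y'}(x)\to\Psi_{y'}(y)$ for every $y'\in Y$.

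Because $Y$ is connected and the $g^y$ are bounded, there is a finite chain $x^0=y^0,y^1,\dots,y^m=x^*$ in $Y$ with $\Psi_{y^{j+1}}(y^j)>-r^2/4$ for every $j<m$. Begin with the policy for $y^0$. Pass from the policy for $y^j$ to the policy for $y^{j+1}$ as soon as $\Psi_{y^{j+1}}(x)\ge-r^2/4$. By the previous paragraph, each switch occurs in finite time. Under the last policy, the populations and welfare converge as claimed and the shift converges to $s^*$.
\end{proof}

\subsection{Which: Computing the Target}\label{sec:which}

Theorem~\ref{thm:main} lets the planner optimise over single states, ignoring all other equilibria. For one type, what remains is a knapsack-like problem.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
With one type, $x$ is stable for $g$ exactly when there is a level $\lambda$ such that $g_i\ge\lambda$ for every inhabited $i$ and $g_i\le\lambda$ for every $i$ with room. Let $\kappa_i(y,\lambda)$ be the least cost of meeting these conditions at neighbourhood $i$ with population $y$. It is zero if $y=0$ and $f_i(0)\le\lambda$, or if $y=u_i$ and $f_i(u_i)\ge\lambda$. Otherwise it is $c_i(y,\lambda-f_i(y))$. Moving $\lambda$ to the nearest point of $[0,h]$ increases no $\kappa_i$, so
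\[
C(x)=\min_{0\le\lambda\le h}\ \sum_i\kappa_i(x_i,\lambda).
\]
On this range, $\kappa_i$ lies in $[0,uh]$ and is $u$-Lipschitz in $\lambda$.

Choose a grid of polynomial size on each $[0,u_i]$, containing both ends. Consecutive points should be within $u_i/n$ of each other, and $f_i$ should vary by at most $h/n$ between them. For each $\lambda\in\{0,h/n,\dots,h\}$, solve the following linear programme, which has a variable $z_{iy}\ge0$ for each grid point $y$ of each neighbourhood $i$:
\[
\max\sum_{i,y}z_{iy}\,yf_i(y)\quad\text{s.t.}\quad
\sum_yz_{iy}=1\ \ \forall i,\quad
\sum_{i,y}z_{iy}\,y=N_1,\quad
\sum_{i,y}z_{iy}\,\kappa_i(y,\lambda)\le B+3uh .
\]

Let $x$ be an equilibrium under a policy with budget at most $B$, so that $C(x)\le B$. Round its optimal level to a multiple of $h/n$. Write each $x_i$ that is not a grid point as an average of the two adjacent grid points. For each neighbourhood, this raises the cost by at most $3uh/n$ and lowers the welfare by at most $2uh/n$. So the best of the programmes has value at least $\wel(x)-2uh$.

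Take a basic optimal solution of that programme. It has at most $n+2$ positive variables, so at most two neighbourhoods use more than one grid point. Put $x_i^*=\sum_yz_{iy}y$. Then $x^*$ is a state with $C(x^*)\le B+5uh$ and $\wel(x^*)\ge\wel(x)-4uh$. Since $\Delta\le uh$, the policy of Theorem~\ref{thm:main} enforces $x^*$ with budget at most $B+8uh$.
\end{proof}

\section{The Reserve Is Necessary}\label{sec:lower}

All five lower bounds use the same argument. Each instance has an equilibrium $x^*$ and a second state $x^0$, which becomes the unique equilibrium under an arbitrarily small constant shift. Suppose that a policy with budget at most $B$, where $B>0$, enforces $x^*$. In each instance, $x^*$ is the only state with its populations and welfare, so it is the unique equilibrium under that policy. By Lemma~\ref{lem:connect}, there is a connected set of states with regret at most $B$ that contains both $x^0$ and $x^*$. It therefore suffices to show that states of high regret separate them.

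Throughout, let $\psi(y)=[y-\tau]_+/(1-\tau)$. This function is $0$ on $[0,\tau]$ and rises to $1$ at $y=1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take two unit neighbourhoods and total population $1$. Let $f_1(y)=\psi(y)$ and $f_2(y)=2-\psi(1-y)$, so that $\Delta=1$. In every state $f_1\le1\le f_2$. The state $x^*=(1,0)$ is an equilibrium. Any negative shift on the first neighbourhood makes $x^0=(0,1)$ the unique equilibrium. A connected set joining them contains $(\tau,1-\tau)$, which has regret $2\tau$.

\medskip
(b) There are infinitely many $7$-regular bipartite graphs whose second largest adjacency eigenvalue is at most $2\sqrt6$~\cite{MSS}. Take one, with $k$ edges. Each vertex is a neighbourhood of capacity $7$ with $f_i(y)=y/7$, so that $\Delta=7$. Each edge is a type of mass $1$ that accepts its two endpoints. Its taste is $1$ for the left endpoint and $0$ for the right endpoint.

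The state $x^*$ with everyone on the right is an equilibrium. Any negative shift on all the right vertices makes the state $x^0$, with everyone on the left, the unique equilibrium.

Let $z_e$ be the mass of type $e$ on the right, and let $J$ be the vertex--edge incidence matrix. An edge $e=lr$ has utility $2-(Jz)_l/7$ at its left end and $(Jz)_r/7$ at its right end. Moving everyone to the left shows that
\[
\reg(x)\ \ge\ 2\sum_ez_e-\tfrac17\|Jz\|^2 .
\]
A connected set joining $x^0$ to $x^*$ contains a state with $\sum_ez_e=k/2$. There we have $z=\frac12\mathbf 1+w$, with $w\perp\mathbf 1$ and $\|w\|^2\le k/4$. The matrix $JJ^{\mathsf T}$ is $7I$ plus the adjacency matrix. Hence $J^{\mathsf T}J$ has eigenvalue $14$ on $\mathbf 1$, and its other eigenvalues are at most $7+2\sqrt6$. Therefore
\[
\reg(x)\ \ge\ k-\frac{(21+2\sqrt6)k}{28}\ =\ \frac{7-2\sqrt6}{28}\,k\ >\ \frac{k\Delta}{100}.
\]

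\medskip
(c) Let the given graph have vertex set $V$. Each $i\in V$ has capacity $1$ and utility $f_i(x)=\psi(\min_jx_j)$, where $j$ ranges over $i$ and its neighbours. The added vertex has capacity $|V|$ and constant utility $1$. The total population is $|V|$. Thus $\Delta=1$, and the states can be identified with the points of $[0,1]^V$.

The state $x^*$ that fills $V$ is an equilibrium. Any negative shift on all of $V$ makes the state $x^0$ that empties $V$ the unique equilibrium. For a state $x$, let $U(x)=\{i\in V:x_i>\tau\}$. A vertex of $U(x)$ with a neighbour outside $U(x)$ has utility $0$. Moving everyone to the added vertex therefore shows that
\[
\reg(x)\ge\tau\,\beta(U(x)).
\]

Fix $B'>B$. The states $x^0$ and $x^*$ lie in one component of the relatively open set $\{\reg<B'\}$. So a polygonal path in that set joins them. Perturb its corners so that the coordinates cross $\tau$ one at a time. This gives a sequence $\emptyset=U_0,U_1,\dots,U_m=V$ with
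\[
|U_j\setminus U_{j-1}|\le1\qquad\text{and}\qquad\beta(U_j)\le B'/\tau\qquad\text{for all }j .
\]

Among all sequences of this length with these properties, choose one that minimises $\sum_j\beta(U_j)$ and then $\sum_j|U_j|$. We claim that it is nested. The function $\beta$ is submodular, because $\beta(U)$ is the size of the closed neighbourhood of $V\setminus U$ minus $|V\setminus U|$. Replacing $U_j$ by $U_{j-1}\cup U_j$ preserves the first property and the endpoints. So minimality gives $\beta(U_{j-1}\cup U_j)\ge\beta(U_j)$. By submodularity, $\beta(U_{j-1}\cap U_j)\le\beta(U_{j-1})$. We could therefore replace $U_{j-1}$ by $U_{j-1}\cap U_j$, and minimality forces $U_{j-1}\subseteq U_j$.

The nested sequence gives an ordering of $V$ in which every prefix has $\beta\le B'/\tau$. Hence $B'\ge\tau p$ for every $B'>B$, and so $B\ge\tau p$.
\end{proof}

The first example for Theorem~\ref{thm:fail} is a simple model of gentrification. One group likes quiet places, and the other outbids it once those places become busy.

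\begin{proof}[Proof of Theorem~\ref{thm:fail}]
(a) There are $m$ inner neighbourhoods of capacity $1$ and an outer one of capacity $3m$. Type $1$ has mass $m/2$, with utility $1-x_i$ in inner neighbourhood $i$ and utility $0$ outside. Type $2$ has mass $2m$, with utility $x_i$ inside and $\frac12$ outside. So $\Delta=1$. The outer neighbourhood is never full and always houses some of type $2$. Let $x^*$ place half a unit of type $1$, and nobody else, in each inner neighbourhood. This is an equilibrium.

Shift every inner neighbourhood by a small $\eta>0$, and consider any equilibrium. A full inner neighbourhood has rent at least $\frac12+\eta$, since type $2$ is willing to live outside. It therefore houses nobody of type $1$. An inner neighbourhood with room has $x_i\le\frac12-\eta$, for the same reason. So some of type $1$ live outside. They would prefer any inner neighbourhood with room, and hence there is none. The unique equilibrium $x^0$ thus fills every inner neighbourhood with type $2$.

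A connected set joining $x^0$ to $x^*$ contains a state with exactly $m/4$ of type $1$ inside. Freeze the utilities at this state. If $x_i\le\frac78$, move mass $\frac18$ of type $1$ from outside into $i$. This gains at least $\frac1{64}\ge x_{1i}/64$. If $x_i>\frac78$, exchange the type $1$ residents of $i$ with type $2$ residents from outside. This gains $x_{1i}(2x_i-\frac32)\ge x_{1i}/4$. These moves can all be made together, so the regret is at least $m/256$.

\medskip
(b) There are $m$ adjacent pairs $(i,i')$. Neighbourhood $i$ has capacity $1$ and constant utility $1$. Neighbourhood $i'$ has capacity $2$ and utility $2-2x_i$. An outer neighbourhood has capacity $3m$ and constant utility $\frac12$. The total population is $5m/2$, and $\Delta=4$. The state $x^*$ with $x_i=\frac12$ and $x_{i'}=2$ in every pair is an equilibrium.

Shift every $i'$ by $-\eta<0$, and consider any equilibrium. If $i'$ is inhabited, then it is at least as good as the outer neighbourhood, so $i$ is not full. Then $2-2x_i-\eta\ge1$, which gives $x_i<\frac12$. Thus every pair houses less than $\frac52$, and the outer neighbourhood is inhabited. It follows that every $i$ is full and every $i'$ is empty. This is the unique equilibrium $x^0$.

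A connected set joining $x^0$ to $x^*$ contains a state in which the pairs house $2m$ in total. In that state $\sum x_{i'}\ge m$, and $m/2$ residents live outside. If $x_i\le\frac78$, move mass $\frac18$ from outside into $i$. This gains $\frac1{16}\ge x_{i'}/32$. Otherwise, move all the residents of $i'$ outside, which gains at least $x_{i'}/4$. So the regret is at least $m/32$.
\end{proof}

\section{Conclusion}\label{sec:conc}

In the bounded neighbourhood model with few taste types, a planner who can redirect its spending may choose the equilibrium at an extra cost that does not grow with the city. With one type and positive spillovers, the worst-case extra cost is governed by the pathwidth of the map. Up to this reserve, the planner can proceed as if the residents always settled in the best equilibrium.

Two questions remain. First, Theorem~\ref{thm:dyn} gives no bound on the duration of the transition. What is the best trade-off between the budget and the time taken? Second, when types react differently to density, which families of utility functions still admit a reserve that is independent of $n$?

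\begin{thebibliography}{99}

\bibitem{AS} E.~Anshelevich and S.~Sekar. Approximate equilibrium and incentivizing social coordination. In \emph{Proceedings of AAAI}, 2014.

\bibitem{AE} J.-P.~Aubin and I.~Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research}, 1(3), 1976.

\bibitem{ACFK} J.~Augustine, I.~Caragiannis, A.~Fanelli and C.~Kalaitzis. Enforcing efficient equilibria in network design games via subsidies. \emph{Algorithmica}, 72, 2015.

\bibitem{BBM} M.-F.~Balcan, A.~Blum and Y.~Mansour. Improved equilibria via public service advertising. In \emph{Proceedings of SODA}, 2009.

\bibitem{BS} D.~Bienstock and P.~Seymour. Monotonicity in graph searching. \emph{Journal of Algorithms}, 12(2), 1991.

\bibitem{Bod} H.~Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. \emph{Theoretical Computer Science}, 209, 1998.

\bibitem{Bro} F.~Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasiliensis Mathematicae}, 4, 1960.

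\bibitem{DOT} K.~Drakopoulos, A.~Ozdaglar and J.~Tsitsiklis. An efficient curing policy for epidemics on graphs. \emph{IEEE Transactions on Network Science and Engineering}, 1(2), 2014.

\bibitem{GVZ} M.~Gairing, A.~Vetta and Z.~Zhao. Cities at play: Improving equilibria in urban neighbourhood games. arXiv:2601.08642, 2026.

\bibitem{GLP} S.~Govindan, R.~Laraki and L.~Pahl. On sustainable equilibria. arXiv:2005.14094, 2020.

\bibitem{GBLJ} S.~Grauwin, E.~Bertin, R.~Lemoy and P.~Jensen. Competition between collective and individual dynamics. \emph{Proceedings of the National Academy of Sciences}, 106(49), 2009.

\bibitem{GGJ} S.~Grauwin, F.~Goffette-Nagot and P.~Jensen. Dynamic models of residential segregation: An analytical solution. \emph{Journal of Public Economics}, 96, 2012.

\bibitem{HWWZ} H.~Huang, Z.~Wang, Z.~Wei and J.~Zhang. Cost minimization for equilibrium transition. arXiv:2312.07603, 2023.

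\bibitem{Kin} N.~Kinnersley. The vertex separation number of a graph equals its path-width. \emph{Information Processing Letters}, 42(6), 1992.

\bibitem{MSS} A.~Marcus, D.~Spielman and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics}, 182(1), 2015.

\bibitem{MT} D.~Monderer and M.~Tennenholtz. $k$-Implementation. \emph{Journal of Artificial Intelligence Research}, 21, 2004.

\bibitem{MS} A.~Montanari and A.~Saberi. The spread of innovations in social networks. \emph{Proceedings of the National Academy of Sciences}, 107(47), 2010.

\bibitem{San02} W.~Sandholm. Evolutionary implementation and congestion pricing. \emph{Review of Economic Studies}, 69(3), 2002.

\bibitem{San10} W.~Sandholm. \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{Sch} T.~Schelling. Dynamic models of segregation. \emph{Journal of Mathematical Sociology}, 1(2), 1971.

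\bibitem{Seg} I.~Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? \emph{Journal of Economic Theory}, 113(2), 2003.

\bibitem{ZFA} B.~H.~Zhang, G.~Farina, I.~Anagnostides, F.~Cacciamani, S.~McAleer, A.~Haupt, A.~Celli, N.~Gatti, V.~Conitzer and T.~Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

\bibitem{Zha} J.~Zhang. Residential segregation in an all-integrationist world. \emph{Journal of Economic Behavior and Organization}, 54, 2004.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Put $A_i=\int_0^1|g_i-f_i|$. Let $x$ maximise the potential $\sum_i\int_0^{x_i}g_i$ over all states. By the first-order conditions, $x$ is an equilibrium for $g$. So the set $I=\{i:\frac14\le x_i\le\frac34\}$ has at least $n/2\ge2$ members.

Take distinct $i,j\in I$ with $x_i\ge x_j$, and move mass $\frac14$ from $j$ to $i$. Since $f(y)=y-\frac12$, the potential defined by $f$ rises by
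\[
\tfrac14(x_i-x_j)+\tfrac1{16}\ \ge\ \tfrac1{16}.
\]
The potential defined by $g$ does not rise, and the two changes differ by at most $A_i+A_j$. Hence $A_i+A_j\ge\frac1{16}$. Averaging over all pairs in $I$ gives $\sum_{i\in I}A_i\ge|I|/32\ge n/64$.
\end{proof}

\end{document}
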